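\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\alph*)},leftmargin=*}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\po}{\mathrm{po}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\set}[1]{\underline{#1}}
\newcommand{\op}{\overline{p}}
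\newcommand{\qsum}{\sideset{}{^*}\sum}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the optimal constants in the Poisson approximation of random diagonal sums of large Bernoulli matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roos bounded the total variation error in the Poisson approximation of a random diagonal sum of an $n\times n$ Bernoulli matrix by the Barbour--Hall bound plus a correction term. We show that the smallest admissible coefficient of this term is $0.0664\ldots+O(n^{-1/2})$, in place of $1$, and that for large $n$ all extremal matrices consist of two blocks of ones. If the mean is at least $2$, the term can be omitted unless the matrix is close to such a two-block matrix and the ratio of variance to mean lies within $O(n^{-1/2})$ of the interval $[0.4574\ldots,1/2]$. This interval cannot be shortened. The main tool is a local limit theorem with a parity factor, valid whenever the variance is at least $1$.
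\end{abstract}

\section{Introduction and review of earlier bounds}\label{s1}
Fix an integer $n\geq2$ and write $\set n=\{1,\dots,n\}$. Consider an $n\times n$ matrix $X=(X_{j,r})$ of independent Bernoulli variables with matrix of success probabilities $p=(p_{j,r})\neq0$, and a uniform random permutation $\tau$ of $\set n$, independent of $X$. We study the random diagonal sum
\[
S_n=\sum_{j=1}^nX_{j,\tau(j)}.
\]
Put $\lambda=\EE S_n$, $\sigma^2=\Var S_n$ and $\theta=1-\sigma^2/\lambda$. The total variation distance from the Poisson distribution $\Po(\lambda)$, whose point probabilities are denoted by $\po(k)$, is
\begin{equation}\label{overlap}
d:=\dtv(P^{S_n},\Po(\lambda))=1-\sum_{k}\min\{P(S_n=k),\po(k)\}.
\end{equation}
Let $\op_{j,\cdot}=\frac1n\sum_rp_{j,r}$ and $\op_{\cdot,r}=\frac1n\sum_jp_{j,r}$, and let $\delta$ be the largest of these $2n$ numbers. The symbol $\sum^*$ denotes summation over all $(j,k,r,s)\in\set n^4$ with $j\neq k$ and $r\neq s$. With $N=n^2(n-1)$ and $x_+=\max\{x,0\}$, set
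\[
\gamma=\frac1{2N}\qsum(p_{j,r}-p_{j,s})(p_{k,r}-p_{k,s}),\qquad
\gamma'=\frac2N\qsum(p_{j,r}-p_{j,s})_+(p_{k,s}-p_{k,r})_+.
\]

If each row of $p$ is constant, the summands of $S_n$ are independent, and the inequality of Barbour and Hall \cite[Theorem 1]{BH} reads
\begin{equation}\label{BH}
d\leq\frac{1-\ee^{-\lambda}}{\lambda}(\lambda-\sigma^2)=(1-\ee^{-\lambda})\theta.
\end{equation}
Bounds for other matrices go back to Chen \cite{Chen} and to Barbour, Holst and Janson \cite[Theorem 4.A]{BHJ}; see Stark \cite{Stark} for recent work on multiset permutations. Improving on \cite{BHJ}, Roos \cite[Theorem 2.1]{Roos} proved that every $p$ satisfies
\begin{equation}\label{Roos}
d\leq\varepsilon_0:=\frac{1-\ee^{-\lambda}}{\lambda}(\lambda-\sigma^2+\gamma').
\end{equation}
If the rows are decreasing, then $\gamma'=0$ and \eqref{BH} follows. Roos also pointed out that some correction to \eqref{BH} is unavoidable, because the identity matrix has $\theta=0<d$. This example says little about the size of the correction: it has $\gamma'=2/n$, whereas $d$ decays faster than exponentially.

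We determine how much of the term $\gamma'$ is needed for large $n$, and for which matrices. The asymptotically optimal coefficient is about one fifteenth. It is determined by matrices with $\lambda\sim n/2$ for which $S_n$ has constant parity. The example is simple, and most of the work lies in showing that no other matrix is worse. We know of no earlier determination of this coefficient or of the range in which \eqref{BH} can fail.

We shall use the following facts from \cite[Section 1 and Lemma 2.2]{Roos}:
\begin{gather}
\lambda-\sigma^2=\sum_j\op_{j,\cdot}^2+\gamma
=\frac n{n-1}\Bigl(\sum_j\op_{j,\cdot}^2+\sum_r\op_{\cdot,r}^2-\frac1{n^2}\sum_{j,r}p_{j,r}^2-\frac{\lambda^2}n\Bigr)\geq0,\label{var}\\
\gamma'\leq\min\{\sigma^2,2\lambda^2/n\}.\label{gam}
\end{gather}
Moreover, \cite[Corollary 2.2]{Roos} and the remark preceding it give
\begin{equation}\label{second}
d\leq\frac3{4\ee}\theta+C\varepsilon_0\Bigl(\frac{\delta}{\sqrt\lambda}+\varepsilon_0\Bigr)\qquad(n\geq4).
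\end{equation}
Throughout, $C$ stands for positive absolute constants, not necessarily equal. Constants in $O$-terms are absolute as well, unless we say otherwise.

Section \ref{s2} presents the results on the coefficients in \eqref{Roos}. Section \ref{s3} presents the local limit theorem behind them and compares it with earlier work. Sections \ref{s4} and \ref{s5} contain the proofs.

\section{Results on the optimal coefficients}\label{s2}
For a matrix $p$ with $\gamma'>0$, define $c(p)$ by
\[
d=\frac{1-\ee^{-\lambda}}{\lambda}\bigl(\lambda-\sigma^2+c(p)\gamma'\bigr).
\]
Let $c_n$ be the supremum of $c(p)$ over all such $n\times n$ matrices. Thus $c_n$ is the smallest factor that may be placed in front of $\gamma'$ in \eqref{Roos}, and the results quoted above give $0<c_n\leq1$. Note that \eqref{BH} fails if and only if $\gamma'>0$ and $c(p)>0$.

Let $\phi_v$ be the centred normal density with variance $v$, let $\Phi$ be the standard normal distribution function, and put
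\[
c_*=\int_\RR(\phi_1-2\phi_{1/2})_+\,\dd x=2\Phi(-\sqrt{\ln8})-4\Phi(-\sqrt{\ln64})=0.0664\ldots.
\]
For $J,R\subseteq\set n$, we call the indicator matrix $B=(b_{j,r})$ of $(J\times R)\cup(J^c\times R^c)$ a \emph{two-block matrix}. Empty blocks are allowed.

\begin{theorem}\label{t1}
\begin{enumerate}
\item We have $|c_n-c_*|\leq C/\sqrt n$.
\item For all sufficiently large $n$, the supremum $c_n$ is attained, and every matrix attaining it is a two-block matrix.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex}
Two-block matrices describe the matching problem for two decks of red and black cards. Their diagonal sum equals $n-|J|-|R|+2|\tau(J)\cap R|$ and so has constant parity. Let $x=|J|/n$ and $y=|R|/n$, and mark quantities belonging to $B$ by a subscript. Since $|\tau(J)\cap R|$ is hypergeometric, and exactly $2|J||J^c||R||R^c|$ quadruples contribute to $\gamma_B'$, we have
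\begin{equation}\label{block}
\lambda_B=n\bigl(xy+(1-x)(1-y)\bigr),\qquad
\sigma_B^2=\gamma_B'=\frac{4n^2}{n-1}x(1-x)y(1-y).
\end{equation}
If $n\to\infty$ and $x=y\to x_0\in(0,\frac12]$, then $\sigma_B^2/n$ has a positive limit. By the choice of $x_0$, the limit of $\theta_B$ can be any number in $[\frac12,1)$.

In the \emph{balanced} case $|J|=|R|=\lfloor n/2\rfloor$, we have $\theta_B=\frac12+O(1/n)$. The right-hand sides of \eqref{BH} and \eqref{Roos} then tend to $\frac12$ and $1$, respectively. By Corollary \ref{cF} below, the distance itself tends to $(1+c_*)/2=0.5332\ldots$.
\end{example}

One can also vary both coefficients in \eqref{Roos}.

\begin{corollary}\label{c1}
For fixed $a,c\in\RR$, consider the inequality
\begin{equation}\label{ac}
d\leq\frac{1-\ee^{-\lambda}}{\lambda}\bigl(a(\lambda-\sigma^2)+c\gamma'\bigr).
\end{equation}
\begin{enumerate}
\item If $a\geq1$, $c>0$ and $a+c>1+c_*$, then \eqref{ac} holds for all $p$ once $n$ is large enough.
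\item If $a<1$ or $c\leq0$ or $a+c<1+c_*$, then for every large $n$ some $p$ violates \eqref{ac}.
\item If $\lambda\geq2$, then $d\leq(1+c_*+C/\sqrt n)(1-\ee^{-\lambda})\theta$. The constant $1+c_*$ cannot be reduced.
\end{enumerate}
\end{corollary}

To describe the matrices violating \eqref{BH}, we need more notation. Let
\[
\rho_B=\frac1n\sum_{j,r}|p_{j,r}-b_{j,r}|,\qquad\rho=\min_B\rho_B,
\]
where $B$ runs through the two-block matrices. Thus $\rho_B$ is the expected number of places on the random diagonal at which $X$ and $B$ differ.

\begin{lemma}\label{lB}
For every two-block matrix $B$,
\begin{equation}\label{lip}
|\lambda-\lambda_B|\leq\rho_B,\qquad|\sigma^2-\sigma_B^2|\leq5\rho_B,\qquad|\gamma'-\gamma_B'|\leq8\rho_B.
\end{equation}
Furthermore,
\begin{equation}\label{near}
2\sigma^2-\lambda\leq2+9\rho,\qquad\sigma^2\leq\frac{(\lambda+\rho)^2}{n-1}+5\rho,\qquad|\gamma'-\sigma^2|\leq13\rho.
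\end{equation}
\end{lemma}

For $\vartheta\in[0,1)$ and $b\in[-1,1]$, define
\[
F(\vartheta,b)=1-\frac12\sum_{\pm}\int_\RR\min\{(1\pm b)\phi_{1-\vartheta},\phi_1\}\,\dd x,\qquad
G(\vartheta)=\frac{F(\vartheta,1)-\vartheta}{1-\vartheta}.
\]

\begin{lemma}\label{lF}
\begin{enumerate}
\item The function $F$ is locally Lipschitz. It is even and convex in $b$, hence nondecreasing in $|b|$, and $F(\vartheta,b)\leq1-\sqrt{1-\vartheta}+|b|/2$.
\item The function $G$ is strictly decreasing, $G(\frac12)=c_*$, and $G$ has a unique zero $\theta_*\in(\frac12,1)$. For $\vartheta\geq\theta_*$, we have $G(\vartheta)\leq-(\vartheta-\theta_*)/2$.
\end{enumerate}
\end{lemma}

Numerically, $\theta_*=0.5425\ldots$.

\begin{theorem}\label{t2}
If $\lambda\geq2$ and \eqref{BH} fails, then
\begin{equation}\label{window}
\rho\leq C,\qquad\lambda\geq\frac nC,\qquad\frac12-\frac Cn\leq\theta\leq\theta_*+\frac C{\sqrt n}.
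\end{equation}
Conversely, for each $\vartheta\in[\frac12,\theta_*)$ there is a sequence of $n\times n$ two-block matrices with $\lambda\to\infty$ and $\theta\to\vartheta$ that violate \eqref{BH} for all large $n$.
\end{theorem}

In particular, \eqref{BH} holds for every matrix with $2\leq\lambda<n/C$, without any monotonicity assumption. For bounded $\lambda$, our proofs rely on two explicit refinements of \eqref{Roos}.

\begin{proposition}\label{p1}
\begin{enumerate}
\item Inequality \eqref{Roos} remains true with $18\delta\gamma'$ in place of $\gamma'$.
\item If $(n-1)\delta^2\geq16(1+2\lambda)\ee^\lambda$, then \eqref{BH} holds.
\end{enumerate}
\end{proposition}

\begin{remark}
Small matrices need a larger coefficient. The $2\times2$ identity matrix has $\lambda=\sigma^2=\gamma'=1$ and $d=1-\frac3{2\ee}$, so that $c_2\geq\frac{2\ee-3}{2\ee-2}=0.709\ldots$. We do not determine $\sup_nc_n$. Nor have we computed the constants $C$ or the threshold for $n$ in Theorem \ref{t1}(b).
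\end{remark}

\section{Results on point probabilities}\label{s3}
Let $\beta=\EE(-1)^{S_n}$. For large variance, the three numbers $\lambda$, $\sigma$ and $\beta$ essentially determine the distribution of $S_n$.

\begin{theorem}\label{tL}
Let $\sigma\geq1$ and $a_k=P(S_n=k)-(1+(-1)^k\beta)\phi_{\sigma^2}(k-\lambda)$ for $k\in\ZZ$. Then
\[
\sum_{k\in\ZZ}|a_k|\leq\frac C\sigma,\qquad\sup_{k\in\ZZ}|a_k|\leq\frac C{\sigma^2}.
\]
\end{theorem}

The parity factor matters only near two-block matrices.

\begin{theorem}\label{tP}
We have
\[
|\beta|\leq\ee^{-\rho/14}\leq\exp\Bigl(-\frac{2\sigma^2-\lambda-2}{126}\Bigr).
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The closest earlier result is that of Barbour, R\"ollin and Ross \cite[Theorem 2.10]{BRR}. They treat deterministic matrices with bounded integer entries, assuming that $\sigma^2$ is of order $n$ and that an aperiodicity condition holds. For a translated Poisson approximation, they obtain the rates $\sigma^{-1}$ and $\sigma^{-2}\sqrt{\log\sigma}$. Theorem \ref{tL} is restricted to Bernoulli entries, but needs neither assumption. This is essential here, since the aperiodicity condition excludes our extremal matrices.
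\item For zero-one matrices, the smoothness bound in \cite[Theorem 1.3]{RoosS} depends on the proportion of $2\times2$ submatrices with odd sum. The proof of Theorem \ref{tP} bounds this proportion from below in terms of $\rho$, and hence in terms of the first two moments.
\item Taking $p_{j,r}=\lambda/n$ and $n\to\infty$ in Theorem \ref{tL} recovers the classical estimates
\begin{equation}\label{poi}
\sum_{k\in\ZZ}|\po(k)-\phi_\lambda(k-\lambda)|\leq\frac C{\sqrt\lambda},\qquad
\sup_{k\in\ZZ}|\po(k)-\phi_\lambda(k-\lambda)|\leq\frac C\lambda\qquad(\lambda\geq1).
\end{equation}
\end{enumerate}
\end{remark}

\begin{corollary}\label{cF}
If $\sigma\geq1$, then $|d-F(\theta,\beta)|\leq C/\sigma$.
\end{corollary}

\begin{corollary}\label{cJ}
Consider sequences of matrices with $\lambda\to\infty$ and $\theta\to\vartheta\in[0,1)$. If $\vartheta<\frac12$, then $d\to F(\vartheta,0)$. If $\vartheta\geq\frac12$, then the possible limits of $d$ are exactly the points of $[F(\vartheta,0),F(\vartheta,1)]$.
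\end{corollary}

So the largest possible limit of $d$ is a discontinuous function of $\vartheta$. At $\vartheta=\frac12$, it jumps from $0.1660\ldots$ to $0.5332\ldots$.

\section{Proofs of the main results}\label{s4}
Let $T_{j,r}$ be a random diagonal sum of $X$ with row $j$ and column $r$ deleted. Define $T_{j,k,r,s}$ likewise, deleting rows $j,k$ and columns $r,s$. The diagonal sum of an empty matrix is $0$. For a quadruple $(j,k,r,s)$ as in $\sum^*$, we abbreviate
\[
T=T_{j,k,r,s},\qquad U=X_{j,r}+X_{k,s},\qquad D=X_{j,s}+X_{k,r}-U\in\{0,\pm1,\pm2\}.
\]
For $t\in\RR$, put
\[
\varphi(t)=\EE\ee^{\ii tS_n},\qquad V(t)=\frac1{4N}\qsum\EE\sin^2(tD/2).
\]

\begin{lemma}\label{lV}
Let $W$ be a random diagonal sum of $X$ with $\ell\geq0$ rows and $\ell$ columns deleted. Then $|\EE\ee^{\ii tW}|\leq\ee^{\ell-V(t)}$.
\end{lemma}
\begin{proof}
The permanent inequality of Roos \cite[Theorem 1.4, formula (29)]{RoosP} states that
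\[
|\varphi(t)|\leq\Bigl(\frac1{n^2(n-1)^2}\qsum\frac14\bigl|\EE\ee^{\ii tU}+\EE\ee^{\ii t(U+D)}\bigr|^2\Bigr)^{\lfloor n/2\rfloor/2}.
\]
By Jensen's inequality, each summand is at most $\EE\cos^2(tD/2)$. Hence
\[
|\varphi(t)|\leq\Bigl(1-\frac{4V(t)}{n-1}\Bigr)^{(n-1)/4}\leq\ee^{-V(t)}.
\]
Deleting $\ell$ rows and columns removes at most $4\ell n(n-1)^2\leq4\ell N$ quadruples and does not increase $N$. If $n-\ell\geq2$, it therefore lowers $V(t)$ by at most $\ell$. Otherwise all quadruples are removed, so $V(t)\leq\ell$ and the claim is trivial.
\end{proof}

The next proof derives a differential equation for $\varphi$, as in Tikhomirov \cite{Tikh}, from the exchangeable pair given by a transposition; see Stein \cite{Stein}. Roos \cite{RoosC} previously combined his permanent inequality with an identity for $\varphi$ to prove a Berry--Esseen bound. The additional point here is that the same equation holds near $t=\pi$ as near $t=0$.

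\begin{proof}[Proof of Theorem \ref{tL}]
\emph{Step 1: an identity.} Let $z=\ee^{\ii t}$ and $\Lambda=\frac1n\sum_{j,r}X_{j,r}$. The sum of $D$ over the quadruples $(j,k,\tau(j),\tau(k))$ with $j\neq k$ is $2n(\Lambda-S_n)$. Conditioning on $\tau(j)$ and $\tau(k)$ gives
\[
\EE\bigl((S_n-\Lambda)z^{S_n}\bigr)=-\frac1{2N}\qsum\EE(Dz^U)\,\EE z^T.
\]
Interchanging $r$ and $s$ turns $(U,D)$ into $(U+D,-D)$, and we average the two resulting expressions. Further, $X_{j,r}$ does not occur in $S_n$ unless $\tau(j)=r$, which allows us to evaluate $\EE((\Lambda-\lambda)z^{S_n})$. Together,
\begin{equation}\label{id}
\EE\bigl((S_n-\lambda)z^{S_n}\bigr)=\frac{z-1}{n^2}\sum_{j,r}p_{j,r}(1-p_{j,r})\EE z^{T_{j,r}}
+\frac1{4N}\qsum\EE\bigl(z^UD(z^D-1)\bigr)\EE z^T.
\end{equation}
Differentiation at $z=1$ shows that $\sigma_0^2:=\frac1{4N}\sum^*\EE D^2$ satisfies $0\leq\sigma^2-\sigma_0^2\leq\frac14$.

From now on, let $t=t_0+u$ with $t_0\in\{0,\pi\}$ and $|u|\leq\pi/2$, and write $V=V(t)$. Set
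\[
q=q_{j,k,r,s}=P(\ee^{\ii t_0D}=-1),\qquad q_{j,r}=\frac1{n(n-1)}\sum_{k\neq j}\sum_{s\neq r}q_{j,k,r,s}.
\]
These numbers vanish if $t_0=0$. We have $\sin^2(tD/2)\geq\frac14D^2\sin^2t\geq D^2u^2/\pi^2$. If $t_0=\pi$ and $D$ is odd, we also have $\sin^2(tD/2)\geq\frac12$. Therefore
\begin{equation}\label{Vlow}
\sigma_0^2u^2\leq\pi^2V,\qquad\frac1{4N}\qsum(q+q_{j,r}+q_{k,s})\leq6V.
\end{equation}

\emph{Step 2: the effect of conditioning.} Let $\varphi_{j,r}=\EE(z^{S_n}\mid\tau(j)=r)$ and
\[
\varphi_{j,k,r,s}=\EE(z^{S_n}\mid\tau(j)=r,\tau(k)=s)=\EE z^U\,\EE z^T.
\]
We have $\varphi(t)-\varphi_{j,r}=\frac1n\sum_{s\neq r}(\varphi_{j,s}-\varphi_{j,r})$. Conditioning on $\tau^{-1}(r)$ in the first term and on $\tau^{-1}(s)$ in the second yields
\[
\varphi(t)-\varphi_{j,r}=\frac1{n(n-1)}\sum_{k\neq j}\sum_{s\neq r}\EE\bigl(z^U(z^D-1)\bigr)\EE z^T.
\]
Since $\EE|z^D-1|\leq2(|u|+q)$, Lemma \ref{lV} bounds the modulus by $2(|u|+q_{j,r})\ee^{2-V}$. For $n\geq3$, the same argument applies to the matrix without row $j$ and column $r$. As $n/(n-2)\leq3$, it gives $|\varphi_{j,r}-\varphi_{j,k,r,s}|\leq2(|u|+3q_{k,s})\ee^{3-V}$. For $n=2$, this difference is zero. Hence
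\begin{equation}\label{cond}
|\varphi(t)-\varphi_{j,k,r,s}|\leq C(|u|+q_{j,r}+q_{k,s})\ee^{-V}.
\end{equation}

\emph{Step 3: the differential equation.} Taylor's formula gives
\[
\EE|D(z^D-1)-\ii uD^2|\leq u^2\EE D^2+2q.
\]
Let $U'$ be a copy of $U$ independent of $X$. Then $D+U-U'$ is distributed as $D$, so that $P(\ee^{\ii t_0(U-U')}=-1)\leq2q$. Consequently,
\[
|\EE(z^UD^2)-\EE z^U\,\EE D^2|\leq\EE\bigl(D^2|z^U-z^{U'}|\bigr)\leq2|u|\EE D^2+16q.
\]
By these two estimates, Lemma \ref{lV} and \eqref{cond},
\[
\EE\bigl(z^UD(z^D-1)\bigr)\EE z^T=\ii u\,\varphi(t)\,\EE D^2+O\bigl((u^2\EE D^2+q+q_{j,r}+q_{k,s})\ee^{-V}\bigr).
\]
The first term on the right of \eqref{id} is $O(\ee^{-V})$, and so is $(\sigma^2-\sigma_0^2)u\varphi(t)$. Using \eqref{Vlow}, we arrive at
\[
\bigl|\EE\bigl((S_n-\lambda)z^{S_n}\bigr)-\ii u\sigma^2\varphi(t)\bigr|\leq C(1+V)\ee^{-V}\leq C\ee^{-V/2}\leq C\ee^{-\sigma^2u^2/20}.
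\]
Thus $\eta(u)=\ee^{-\ii\lambda u}\varphi(t_0+u)-\varphi(t_0)\ee^{-\sigma^2u^2/2}$ satisfies $\eta(0)=0$ and $|\eta'(u)+\sigma^2u\eta(u)|\leq C\ee^{-\sigma^2u^2/20}$. Integration with the factor $\ee^{\sigma^2u^2/2}$ gives
\begin{equation}\label{eta}
|\eta(u)|\leq C|u|\ee^{-\sigma^2u^2/20},\qquad|\eta'(u)|\leq C(1+\sigma^2u^2)\ee^{-\sigma^2u^2/20}.
\end{equation}

\emph{Step 4: inversion.} Note that $\varphi(m\pi)$ is $1$ for even $m$ and $\beta$ for odd $m$. By the Poisson summation formula,
\[
\widehat a(t):=\sum_{k\in\ZZ}a_k\ee^{\ii tk}=\varphi(t)-\sum_{m\in\ZZ}\varphi(m\pi)\exp\Bigl(\ii\lambda(t-m\pi)-\frac{\sigma^2}2(t-m\pi)^2\Bigr).
\]
If $m\pi\neq t_0$, then $|t-m\pi|\geq\pi/2$. Hence $\ee^{-\ii\lambda u}\widehat a(t_0+u)-\eta(u)$ and its derivative are $O(\ee^{-\sigma^2})$. The two ranges of $t$ cover a full period. So \eqref{eta} and Fourier inversion give $|a_k|\leq C\sigma^{-2}$, and Parseval's identity gives
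\[
\sum_ka_k^2\leq C\sigma^{-3},\qquad\sum_k(k-\lambda)^2a_k^2\leq C\sigma^{-1}.
\]
Finally, by the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_k|a_k|\Bigr)^2\leq\sum_k\frac1{\sigma^2+(k-\lambda)^2}\sum_k\bigl(\sigma^2+(k-\lambda)^2\bigr)a_k^2\leq\frac C{\sigma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{tP}]
Let $\overline q$ be the average of $P(D\text{ is odd})$ over all quadruples. Then $V(\pi)=(n-1)\overline q/4$, and $|\beta|\leq\ee^{-V(\pi)}$ by Lemma \ref{lV}.

We use an averaging argument familiar from property testing. For fixed $(k,s)$, the entries
\[
b_{j,r}=X_{j,s}+X_{k,r}+X_{k,s}\bmod2
\]
form a random two-block matrix. If $j\neq k$ and $r\neq s$, then $b_{j,r}$ is independent of $X_{j,r}$, and so
\[
\EE|p_{j,r}-b_{j,r}|=P(X_{j,r}\neq b_{j,r})=P(D\text{ is odd}).
\]
This quantity is at least $p_{j,r}(1-p_{j,r})$, so the average of $p_{j,r}(1-p_{j,r})$ over $(j,r)$ is at most $\overline q$. At the other $2n-1$ positions, $b_{j,r}=X_{j,r}$ and $\EE|p_{j,r}-b_{j,r}|=2p_{j,r}(1-p_{j,r})$. Summing over $(j,r)$ and averaging over $(k,s)$, we get
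\[
n\rho\leq\bigl((n-1)^2+2(2n-1)\bigr)\overline q\leq\tfrac72n(n-1)\overline q=14nV(\pi).
\]
This proves the first inequality. The second follows from \eqref{near}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Write $\omega=(p_{j,r}-p_{j,s})(p_{k,r}-p_{k,s})$ and define measures on $\{0,1,\dots\}$ by
\[
\nu_+=\frac1n\sum_{j,r}\op_{j,\cdot}p_{j,r}P^{T_{j,r}}+\frac1{2N}\qsum\omega_+P^T,\qquad
\nu_-=\frac1{2N}\qsum(-\omega)_+P^T.
\]
By \eqref{var}, their masses are $\lambda-\sigma^2+\gamma'/2$ and $\gamma'/2$. For a set $A$ of nonnegative integers, let $g$ solve the Stein equation $\lambda g(m+1)-mg(m)=\one_A(m)-\Po(\lambda)(A)$, and put $\Delta g(m)=g(m+1)-g(m)$. In this notation, \cite[Proposition 4.1]{Roos} says that
\begin{equation}\label{stein}
P(S_n\in A)-\Po(\lambda)(A)=\sum_{m\geq0}\Delta g(m+1)\,(\nu_+-\nu_-)(\{m\}).
\end{equation}
Let $Y$ have distribution $\Po(\lambda)$. The proof of \cite[Lemma 1.1.1]{BHJ} shows that, for $m\geq1$,
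\begin{equation}\label{factor}
|\Delta g(m)|\leq\frac{P(Y>m)}\lambda+\frac{P(Y<m)}m=\frac1\lambda\EE\min\Bigl\{\frac Ym,1\Bigr\}.
\end{equation}
The right-hand side equals $(1-\ee^{-\lambda})/\lambda$ for $m=1$, and it is smaller by at least $\ee^{-\lambda}/2$ for $m\geq2$.

(a) We may assume $\gamma'>0$. Interchange the values of $\tau$ at $j$ and $\ell=\tau^{-1}(r)$, and then omit row $j$. The resulting sum is distributed as $T_{j,r}$. It equals $S_n$ unless $X_{j,\tau(j)}=1$, or $X_{\ell,r}=1$, or $\ell\neq j$ and $X_{\ell,\tau(j)}=1$. Each of these three events has probability at most $\delta$, so $\dtv(P^{T_{j,r}},P^{S_n})\leq3\delta$.

The row and column averages of the submatrix are at most $2\delta$. A second application therefore gives $\dtv(P^T,P^{S_n})\leq9\delta$. Hence the probability measures $\overline\nu_\pm$ obtained by normalizing $\nu_\pm$ are at distance at most $18\delta$. Since
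\[
\nu_+-\nu_-=(\lambda-\sigma^2)\overline\nu_++\frac{\gamma'}2(\overline\nu_+-\overline\nu_-),
\]
we get $\sum_m|(\nu_+-\nu_-)(\{m\})|\leq\lambda-\sigma^2+18\delta\gamma'$. Now apply \eqref{stein} and \eqref{factor}.

(b) Neither the hypothesis nor \eqref{BH} changes under transposition of $p$. So we may assume that $\delta=\op_{j,\cdot}$ for some $j$. With $\NN=\{1,2,\dots\}$, \eqref{stein} and \eqref{factor} give
\begin{equation}\label{slack}
d\leq(1-\ee^{-\lambda})\theta+\frac{\gamma'}\lambda-\frac{\ee^{-\lambda}}2\nu_+(\NN).
\end{equation}
By \eqref{var}, $\Var T_{j,r}\leq\EE T_{j,r}\leq2\lambda$. The second moment inequality thus yields $P(T_{j,r}\geq1)\geq\EE T_{j,r}/(1+2\lambda)$. The hypothesis implies $n\delta\geq2$, and so
\[
\frac1n\sum_rp_{j,r}\EE T_{j,r}=\frac1{n(n-1)}\sum_{k\neq j}\sum_sp_{k,s}(n\delta-p_{j,s})\geq\frac\delta2(\lambda-\delta).
\]
From this and the definition of $\gamma'$, we obtain
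\[
\nu_+(\NN)\geq\frac{\delta^2(\lambda-\delta)}{2(1+2\lambda)},\qquad
\gamma'\leq\frac2{n-1}\Bigl(\lambda^2-\sum_k\op_{k,\cdot}^2\Bigr)\leq\frac{4\lambda(\lambda-\delta)}{n-1}.
\]
Under the hypothesis, the last two terms in \eqref{slack} therefore have a nonpositive sum.
\end{proof}

\begin{proposition}\label{p2}
There is an absolute constant $n_0$ with the following property. If $n\geq n_0$, $\lambda\geq2$ and \eqref{BH} fails, then $\rho\leq C$ and $\sigma^2\geq n/C$.
\end{proposition}
\begin{proof}
We first bound $\theta$ away from $0$. Both $\sum_j\op_{j,\cdot}^2$ and $\sum_r\op_{\cdot,r}^2$ are at least $\lambda^2/n$, while $n^{-2}\sum_{j,r}p_{j,r}^2\leq\lambda/n\leq\lambda^2/(2n)$. By \eqref{var}, each of the first two sums is therefore at most $2\lambda\theta$. With \eqref{gam}, this gives
\begin{equation}\label{four}
\delta^2\leq2\lambda\theta,\qquad\gamma'\leq4\lambda\theta,\qquad\varepsilon_0\leq5\theta\qquad(\lambda\geq2).
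\end{equation}
Now \eqref{second} and the failure of \eqref{BH} imply
\[
(1-\ee^{-2})\theta<d\leq\theta\Bigl(\frac3{4\ee}+C\sqrt\theta\Bigr).
\]
Hence $\theta\geq1/C$. Since \eqref{var} gives $\theta\leq4\delta$, we also have $\delta\geq1/C$. By Proposition \ref{p1}(b), $(1+2\lambda)\ee^\lambda\geq n/C$. Choosing $n_0$ large, we may thus assume that $\lambda$ exceeds any prescribed absolute constant. The constants $C$ below do not depend on this choice.

Next we bound $\theta$ away from $1$. Let $\widetilde\sigma=\max\{1,\sigma\}\leq\sqrt\lambda$. By Theorem \ref{tL}, $P(S_n=k)\leq C/\widetilde\sigma$ for all $k$. By \eqref{poi}, $\po(k)\geq1/(C\sqrt\lambda)$ if $|k-\lambda|\leq2\sqrt\lambda$. For these $k$, the minimum in \eqref{overlap} is at least $P(S_n=k)\widetilde\sigma/(C\sqrt\lambda)$. Chebyshev's inequality and the failure of \eqref{BH} now give
\[
\frac{\widetilde\sigma}{C\sqrt\lambda}\leq1-d<1-\theta+\ee^{-\lambda}\leq\frac{2\widetilde\sigma^2}\lambda.
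\]
So $\widetilde\sigma^2\geq\lambda/C$. As $\lambda$ is large, $\widetilde\sigma=\sigma$ and $1-\theta\geq1/C$.

Corollary \ref{cF} and Lemma \ref{lF}(a) yield
\[
\theta-\ee^{-\lambda}<d\leq1-\sqrt{1-\theta}+\frac{|\beta|}2+\frac C{\sqrt\lambda}.
\]
By the first two parts of the proof, $\sqrt{1-\theta}-(1-\theta)\geq1/C$. For large $\lambda$, it follows that $|\beta|\geq1/C$, and Theorem \ref{tP} gives $\rho\leq C$. Finally, \eqref{near} implies
\[
\frac\lambda C\leq\sigma^2\leq\frac{(\lambda+C)^2}{n-1}+C.
\]
For large $\lambda$, this forces $\lambda\geq n/C$ and hence $\sigma^2\geq n/C$.
\end{proof}

We record a consequence of \eqref{near} and Corollary \ref{cF}. Let $K$ be fixed, and suppose that $\rho\leq K$, $\sigma^2\geq n/K$ and $n$ is large. Then $1-\theta\geq1/K$ and $\gamma'=\sigma^2+O(1)$, so that
\begin{equation}\label{ratio}
c(p)=\frac{F(\theta,\beta)-\theta}{1-\theta}+O(n^{-1/2})\leq G(\theta)+O(n^{-1/2}),\qquad\theta\geq\frac12-O(n^{-1}).
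\end{equation}
Here the constants depend only on $K$. If $p$ is a two-block matrix, then $|\beta|=1$ and $c(p)=G(\theta)+O(n^{-1/2})$.

\begin{proof}[Proof of Theorem \ref{t2}]
For bounded $n$, \eqref{window} is trivial if $C$ is large enough. For large $n$, Proposition \ref{p2} gives the first two assertions, since $\lambda\geq\sigma^2$. It also allows us to use \eqref{ratio} with an absolute $K$, which gives the lower bound for $\theta$. As $c(p)>0$, we have $G(\theta)\geq-C/\sqrt n$. Lemma \ref{lF}(b) then gives the upper bound.

For the converse, take the matrices of Example \ref{ex} with $\theta_B\to\vartheta$. They satisfy $c(B)\to G(\vartheta)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(a) Since $0<c_n\leq1$, we may assume that $n$ is large. By \eqref{ratio}, the balanced two-block matrix satisfies $c(B)=c_*+O(n^{-1/2})$. This proves the lower bound.

For the upper bound, let $c(p)>0$. If $\lambda<2$, then $\delta\leq C/\sqrt n$ by Proposition \ref{p1}(b), and Proposition \ref{p1}(a) gives
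\begin{equation}\label{small}
c(p)\leq C/\sqrt n\qquad(\lambda<2).
\end{equation}
If $\lambda\geq2$, then Proposition \ref{p2}, \eqref{ratio} and Lemma \ref{lF} give
\[
c(p)\leq G\Bigl(\frac12-\frac Cn\Bigr)+\frac C{\sqrt n}\leq c_*+\frac C{\sqrt n}.
\]

(b) Let $m_n$ be the maximum of $c(B)$ over the finitely many two-block matrices with $\gamma_B'>0$. It suffices to show that, for large $n$, every other matrix with $\gamma'>0$ has $c(p)<m_n$. Suppose, to the contrary, that along a sequence $n\to\infty$ there are matrices $p$ with $\rho>0$ and $c(p)\geq m_n$.

By the proof of (a), $c(p)\to c_*$. So \eqref{small} shows that eventually $\lambda\geq2$, and Proposition \ref{p2} and \eqref{ratio} apply. Since $G$ is strictly decreasing, $\theta\to\frac12$ and $F(\frac12,\beta)\to F(\frac12,1)$. We have $F(\frac12,0)<\frac12<F(\frac12,1)$, so convexity gives $|\beta|\to1$. By Theorem \ref{tP}, $\rho\to0$.

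Choose $B$ with $\rho_B=\rho$. We shall show that $c(B)>c(p)$ for large $n$. Put
\[
S'=\sum_jb_{j,\tau(j)},\qquad M=\sum_j|X_{j,\tau(j)}-b_{j,\tau(j)}|.
\]
The variable $M$ is the random diagonal sum of a Bernoulli matrix and has mean $\rho$. By \eqref{var}, $\EE(M(M-1))\leq\rho^2$, and hence $P(M=1)\geq\rho-\rho^2$.

Let $L$ be the residue class modulo $2$ in which $S'$ takes its values. Since $P(S_n\in L)\geq1-\rho$, we have $(-1)^k\beta\to1$ for $k\in L$. Let $I=\{k\in\ZZ:|k-\lambda|\leq\frac43\sqrt\lambda\}$ and $x_k=(k-\lambda)/\sqrt\lambda$. By Theorem \ref{tL} and \eqref{lip}, both $\sqrt\lambda P(S_n=k)$ and $\sqrt\lambda P(S'=k)$ equal
\[
2\,\one_L(k)\phi_{1/2}(x_k)+o(1),
\]
uniformly for $k\in I$. By \eqref{poi}, $\sqrt\lambda\,\po(k)=\phi_1(x_k)+o(1)$. Now $2\phi_{1/2}>\phi_1$ on $[-\frac43,\frac43]$, because $\frac43<\sqrt{\ln8}$. So, for large $n$, both probabilities exceed $\po(k)$ on $I\cap L$, and both are below $\po(k)$ on $I\setminus L$.

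Let $A$ be the event that $|S'-\lambda|>\frac43\sqrt\lambda-1$. If $M=1$ and $A$ does not occur, then $S_n\in I\setminus L$. Comparing the sums in \eqref{overlap} term by term, we get
\begin{align*}
\dtv(P^{S'},\Po(\lambda))-d
&\geq P(S_n\in I\setminus L)-P(S'\notin I,\,S_n\neq S')\\
&\geq P(M=1)-2\,\EE(M\one_A).
\end{align*}
Here
\[
\EE(M\one_A)=\frac1n\sum_{j,r}|p_{j,r}-b_{j,r}|\,P(A\mid\tau(j)=r).
\]
The conditioning can be realized by one transposition, which changes $S'$ by at most $2$. Since $\sigma_B^2/\lambda\to\frac12$, Chebyshev's inequality gives $P(A\mid\tau(j)=r)\leq\frac9{32}+o(1)$, uniformly in $j$ and $r$. The difference above is therefore at least $(\frac7{16}-o(1))\rho$.

The derivative of $\Po(v)$ with respect to $v$ has total variation norm at most $v^{-1/2}$. Hence $\dtv(\Po(\lambda),\Po(\lambda_B))=o(\rho)$, and $d_B\geq d+\rho/3$ for large $n$. Finally,
\[
c(p)=\frac\lambda{(1-\ee^{-\lambda})\gamma'}\,d-\frac{\lambda-\sigma^2}{\gamma'}.
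\]
The first fraction tends to $2$. By \eqref{lip}, both fractions change by $O(\rho/n)$ when $p$ is replaced by $B$. Thus $c(B)\geq c(p)+(\frac23-o(1))\rho>m_n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
In (a) and in the inequality of (c), only matrices violating \eqref{BH} need attention. If $\lambda<2$, then (a) follows from \eqref{small}. If $\lambda\geq2$ and $n$ is large, then \eqref{gam} and \eqref{window} give
\[
\gamma'\leq\sigma^2\leq(1+C/n)(\lambda-\sigma^2).
\]
Together with Theorem \ref{t1}(a), this proves (a), and it proves the inequality in (c) for large $n$. For bounded $n$, the latter follows from \eqref{Roos} and \eqref{four}.

For (b) with $a<1$, let one row of $p$ consist of ones and all others of zeros. Then $S_n=1$, $\gamma'=0$ and $d=1-\ee^{-1}$. For $c\leq0$, take the identity matrix. For $a+c<1+c_*$, take the balanced two-block matrix, for which the two sides of \eqref{ac} tend to $(1+c_*)/2$ and $(a+c)/2$. The same matrix shows the optimality in (c).
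\end{proof}

\section{Remaining proofs}\label{s5}
\begin{proof}[Proof of Lemma \ref{lB}]
The first bound in \eqref{lip} is clear. All factors in the definitions of $\gamma$ and $\gamma'$ lie in $[-1,1]$, and $\sum^*|p_{j,r}-b_{j,r}|\leq N\rho_B$. Passing from $p$ to $B$ thus changes $\gamma$ by at most $2\rho_B$ and $\gamma'$ by at most $8\rho_B$. It changes $\sum_j\op_{j,\cdot}^2$ by at most $2\rho_B$. By \eqref{var}, it changes $\lambda-\sigma^2$ by at most $4\rho_B$. Hence $\sigma^2$ changes by at most $5\rho_B$, and $2\sigma^2-\lambda$ by at most $9\rho_B$.

In \eqref{block}, put $w=\sqrt{x(1-x)y(1-y)}\leq\frac14$. The inequality of arithmetic and geometric means gives $2nw\leq\lambda_B$. Therefore
\[
\gamma_B'=\sigma_B^2=\frac{(2nw)^2}{n-1}\leq\frac{\lambda_B\min\{\lambda_B,n/2\}}{n-1},\qquad
2\sigma_B^2-\lambda_B\leq\frac{\lambda_B}{n-1}\leq2.
\]
Choosing $B$ with $\rho_B=\rho$, we obtain \eqref{near}.
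\end{proof}

\begin{proof}[Proof of Lemma \ref{lF}]
(a) The map $v\mapsto\phi_v$ is locally Lipschitz from $(0,\infty)$ to $L^1(\RR)$, and each integrand in $F$ is concave in $b$. This gives all assertions but the last. With $\xi=\sqrt{1-\vartheta}$, we have $\min\{\phi_{\xi^2},\phi_1\}\geq\xi\phi_{\xi^2}$. Hence
\[
1-F(\vartheta,b)\geq\Bigl(1-\frac{|b|}2\Bigr)\int_\RR\min\{\phi_{\xi^2},\phi_1\}\,\dd x\geq\xi-\frac{|b|}2.
\]

(b) We have $G(\frac12)=1-\int\min\{2\phi_{1/2},\phi_1\}\,\dd x=c_*$. This is positive, since $\phi_1(x)>2\phi_{1/2}(x)$ exactly for $x^2>\ln8$. The substitution $x=\xi y$ gives
\[
\xi\bigl(1-G(\vartheta)\bigr)=\int_\RR\min\Bigl\{\frac{\phi_1(y)}\xi,\frac{\phi_1(\xi y)}2\Bigr\}\,\dd y.
\]
The right-hand side is positive and nonincreasing in $\xi$. So the continuous function $G$ decreases strictly and tends to $-\infty$ as $\vartheta\to1$. Its unique zero $\theta_*$ thus lies in $(\frac12,1)$. For $\vartheta\geq\theta_*$, the same monotonicity yields
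\[
1-G(\vartheta)\geq\sqrt{\frac{1-\theta_*}{1-\vartheta}}\geq1+\frac{\vartheta-\theta_*}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cF}]
Recall that $\lambda\geq\sigma^2\geq1$. By \eqref{overlap}, Theorem \ref{tL} and \eqref{poi},
\[
1-d=\sum_{k\in\ZZ}\min\bigl\{(1+(-1)^k\beta)\phi_{\sigma^2}(k-\lambda),\phi_\lambda(k-\lambda)\bigr\}+O(1/\sigma).
\]
The two functions $\min\{(1\pm\beta)\phi_{\sigma^2},\phi_\lambda\}$ are unimodal and bounded by $\lambda^{-1/2}$. The sum of either over a lattice of span $2$ therefore differs from half its integral by $O(\lambda^{-1/2})$. Rescaling the integrals by $\sqrt\lambda$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cJ}]
We have $\sigma\to\infty$, so $d=F(\vartheta,\beta)+o(1)$. If $\vartheta<\frac12$, then $2\sigma^2-\lambda\to\infty$, and $\beta\to0$ by Theorem \ref{tP}. In general, Lemma \ref{lF}(a) places all limits in $[F(\vartheta,0),F(\vartheta,1)]$.

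Now let $\vartheta\geq\frac12$ and $\alpha\in[0,\frac12]$. Take the matrices of Example \ref{ex} with $\theta_B\to\vartheta$, and replace each $b_{1,r}$ by $|b_{1,r}-\alpha|$. By \eqref{lip}, we still have $\lambda\to\infty$ and $\theta\to\vartheta$. The first summand is flipped with probability $\alpha$, independently of $\tau$, so $|\beta|=1-2\alpha$. Thus $d\to F(\vartheta,1-2\alpha)$, and these values fill the interval.
\end{proof}

\end{document}
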